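\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tensor}[1]{\mathbf{#1}}
\newcommand{\troot}{t_{\mathrm{root}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Convergence on the Hierarchical Tucker manifold -- an elementary proof for regularized tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work, we give a short proof of the convergence theorem of Da Silva and Herrmann for Conjugate Gradient tensor completion in the \emph{Hierarchical Tucker} (HT) format. We stay in the Euclidean space of HT parameters, where the Heine--Borel theorem and the mean value theorem suffice. No quotient geometry or general convergence theorem is used. The original proof tacitly requires a boundedness condition on the search directions, and our argument shows that this condition is equivalent to the conclusion. We also construct an example in which it fails. The statement as originally printed therefore needs this condition, and our proof covers every run of the algorithm for which that statement is true.
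\end{abstract}
\maketitle

\section{Introduction}
Tensor completion asks for a low-rank tensor $\tensor{X}\in\R^{n_1\times\dots\times n_d}$ whose entries $P_\Omega\tensor{X}$ on a sampling set $\Omega$ match a data vector $b$. In the HT format, one writes $\tensor{X}=\phi(x)$ for a collection $x$ of small factors attached to the nodes of a tree $T$. Tensors of fixed rank do not form a closed set, so a descent method can drift towards tensors of lower rank. To prevent this, Da Silva and Herrmann \cite{DH} minimize
\begin{align}\label{eq:objective}
f(x)=\frac12\|P_\Omega\phi(x)-b\|_2^2+\lambda^2\sum_{t\in T\setminus\troot}\big(\tr G_t(x)+\tr G_t(x)^{-1}\big),\qquad\lambda>0,
\end{align}
where the $G_t$ are the \emph{Gramian matrices} of the format. Their convergence theorem \cite[Thm.~1]{DH} states that $\|\nabla^Rf(x_i)\|\to0$ along any infinite sequence of iterates of their Conjugate Gradient (CG) method. Our aim is to prove this result directly and to determine its exact scope.

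\subsection{Previous Work}
The regularizer in \eqref{eq:objective} goes back to Vandereycken \cite[Prop.~4.2]{V}, who uses it in matrix completion to confine the singular values of the iterates to a compact interval. The authors in \cite{KSV} extend this argument to Tucker tensors. Both works then appeal to the theorem of Absil, Mahony, and Sepulchre \cite[Thm.~4.3.1]{AMS} that accumulation points of an Armijo line search method are critical. For the tensor ring format, the authors in \cite{GPY} combine the same theorem with a compact sublevel set in the space of factors.

The HT format was introduced in \cite{HK,G}, and its quotient geometry was developed in \cite{UV}. The proof in \cite{DH}, the only one we know for this algorithm, first obtains a compact set of tensors as in \cite{V}. It transfers this set to the quotient manifold by a homeomorphism adapted from \cite{UV}, metrizes the quotient, lifts convergent subsequences to the parameters, and finally applies \cite[Thm.~4.3.1]{AMS}.

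That last theorem assumes that the search directions $p_i$ are \emph{gradient-related} \cite[Def.~4.2.1]{AMS}. Part of this assumption is that
\begin{align}\label{eq:B}\tag{B}
\{p_i\}\text{ is bounded along every subsequence on which $x_i$ converges to a noncritical point.}
\end{align}
The proof in \cite{DH} thus depends on \eqref{eq:B}, although the condition is neither stated nor checked there. For general smooth objectives, Powell \cite{P} showed that Polak--Ribi\`ere iterates can cycle with gradients bounded away from zero; see also \cite{D}. We refer to \cite{S} for the convergence theory of Riemannian CG methods.

\subsection{Contributions and Organization}
We recall the format in Section~\ref{sec:notation} and prove the convergence theorem in Section~\ref{sec:opt}. Two observations shorten the proof. First, orthogonalized parameters are bounded at every node but the root, and the root has the same norm as the tensor. This replaces the whole passage through the quotient. Second, the line search in \cite{DH} compares each accepted step with a longer one, so one application of the mean value theorem replaces \cite[Thm.~4.3.1]{AMS}. This use of the mean value theorem is the classical device for Armijo steps, see \cite[Prop.~1.2.1]{B} and \cite[Sec.~4.3]{AMS}, and we claim no novelty for it.

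We keep the objective and the algorithm of \cite{DH}, and allow any tree, ranks, data, and CG coefficients. We do not remove \eqref{eq:B}, because this is impossible: Proposition~\ref{prop:example} shows that the theorem is false without it. That example is built in Appendix~\ref{app:example} and plays no role in the convergence proof.

\section{Notation}\label{sec:notation}
All inner products and norms are Euclidean. For $t\subset\{1,\dots,d\}$, the matricization $X^{(t)}$ of a tensor $\tensor{X}$ has its rows indexed by the modes in $t$ and its columns by the other modes. We write $\sigma_j(A)$ for the $j$th largest singular value of $A$.

\subsection{Hierarchical Tucker format}
Fix a nontrivial binary tree $T$ with root $\troot=\{1,\dots,d\}$, in which each non-leaf node $t$ is the disjoint union of its children $t_l,t_r$. Fix ranks $k_t$ with $k_{\troot}=1$, and let $n_t=\prod_{j\in t}n_j$.

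\begin{defn}
Let $\mathcal{E}$ be the vector space of parameters $x=(U_t,\tensor{B}_t)$, with a matrix $U_t\in\R^{n_t\times k_t}$ at each leaf and a tensor $\tensor{B}_t\in\R^{k_{t_l}\times k_{t_r}\times k_t}$ at each other node. The tensor $\phi(x)$ is defined by
\begin{align}\label{eq:phi}
U_t=(U_{t_r}\otimes U_{t_l})B_t^{(1,2)},\qquad \operatorname{vec}\phi(x)=U_{\troot}.
\end{align}
We call $x$ \emph{orthogonalized} if the leaf matrices and the matrices $B_t^{(1,2)}$, $t\ne\troot$, have orthonormal columns. The manifold $\mathcal{M}$ consists of the orthogonalized $x$ for which all $B_t^{(1)}$ and $B_t^{(2)}$ have full row rank.
\end{defn}

If $x$ is orthogonalized, then \eqref{eq:phi} shows inductively that every $U_t$ with $t\ne\troot$ has orthonormal columns. Hence
\begin{align}\label{eq:norm}
\|\phi(x)\|=\|\tensor{B}_{\troot}\|.
\end{align}

\subsection{Gramian matrices}
For any $x\in\mathcal{E}$, expanding \eqref{eq:phi} from the root gives $\phi(x)^{(t)}=U_tW_t^T$. Here $W_{\troot}=1$ and, up to the ordering of rows,
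$W_{t_l}(:,j)=\sum_{j',j''}\tensor{B}_t(j,j',j'')\,U_{t_r}(:,j')\otimes W_t(:,j'')$, and symmetrically for $t_r$. In particular, $\phi(x)^{(t)}$ has rank at most $k_t$. For orthogonalized $x$, the matrices $G_t=W_t^TW_t$ therefore satisfy
\begin{align*}
G_{\troot}=1,\qquad G_{t_l}=B_t^{(1)}(G_t\otimes I)(B_t^{(1)})^T,\qquad G_{t_r}=B_t^{(2)}(G_t\otimes I)(B_t^{(2)})^T,
\end{align*}
so they are the Gramians of \cite{G,DH}. Their eigenvalues are $\sigma_j(\phi(x)^{(t)})^2$, $j\le k_t$, for $t\neq\troot$. By the recursion, they are all invertible exactly when $x\in\mathcal{M}$.

\section{Optimization}\label{sec:opt}
\subsection{Regularization}
In terms of singular values, \eqref{eq:objective} reads
\begin{align}\label{eq:extension}
f(x)=\frac12\|P_\Omega\phi(x)-b\|_2^2+\lambda^2\sum_{t\in T\setminus\troot}\sum_{j=1}^{k_t}\Big(\sigma_j(\phi(x)^{(t)})^2+\sigma_j(\phi(x)^{(t)})^{-2}\Big).
\end{align}
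This expression depends only on the tensor $\phi(x)$, and it is what the line search evaluates at parameters that are not orthogonalized. With $0^{-2}=\infty$, it defines a continuous function $f:\mathcal{E}\to(0,\infty]$.

Moreover, $f$ is smooth on the open set where it is finite. Indeed, let $A=\phi(x)^{(t)}$ and let $e_j$ be the $j$th elementary symmetric function of the eigenvalues of $AA^T$, which is a polynomial in $x$. Since $A$ has rank at most $k_t$, the inner sum in \eqref{eq:extension} equals $e_1+e_{k_t-1}/e_{k_t}$.

\subsection{Conjugate Gradient method}
A vector $(\delta U_t,\delta\tensor{B}_t)\in\mathcal{E}$ is \emph{horizontal} at $x\in\mathcal{M}$ if $U_t^T\delta U_t=0$ at the leaves and $(B_t^{(1,2)})^T\delta B_t^{(1,2)}=0$ at the other non-root nodes. Let $P_x$ be the orthogonal projection onto these vectors. The Riemannian gradient of \cite{DH} is the horizontal vector that represents $Df(x)$ on horizontal vectors, that is,
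\begin{align*}
\nabla^Rf(x)=P_x\nabla f(x).
\end{align*}
It is continuous on $\mathcal{M}$, and we call $x$ \emph{critical} if it vanishes at $x$.

Algorithm~\ref{alg:cg} restates \cite[Alg.~4]{DH}. The map $\mathrm{QR}$ factors each node from the leaves upwards and absorbs the triangular factor, taken with positive diagonal, into the parent. It thus returns orthogonalized parameters for the same tensor. The coefficient chosen in \cite{DH} is that of Polak and Ribi\`ere,
\begin{align}\label{eq:PR}
\beta_i=\ip{g_i}{g_i-P_{x_i}g_{i-1}}/\|g_{i-1}\|^2.
\end{align}

\begin{algorithm}[ht]
\caption{The CG method of Da Silva and Herrmann}\label{alg:cg}
\begin{algorithmic}
\REQUIRE $x_0\in\mathcal{M}$, $\sigma,\theta\in(0,1)$, $\gamma>0$, a first trial step $\alpha_{-1}>0$, and $p_{-1}=g_{-1}=0$, $\beta_0=0$
\FOR{$i=0,1,2,\dots$}
\STATE $g_i\gets\nabla^Rf(x_i)$, \quad $p_i\gets-g_i+\beta_iP_{x_i}p_{i-1}$
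\STATE If $\ip{g_i}{p_i}>-\gamma$, restart with $p_i\gets-g_i$
\STATE $s_i\gets\alpha_{i-1}P_{x_i}p_{i-1}$, \quad $y_i\gets g_i-P_{x_i}g_{i-1}$
\STATE If $\ip{y_i}{s_i}>0$, set $\alpha\gets-\ip{g_i}{p_i}\|s_i\|^2/(\ip{y_i}{s_i}\|p_i\|^2)$, and otherwise $\alpha\gets\alpha_{i-1}$
\STATE Choose $\alpha_i=\alpha\theta^m$, $m\in\mathbb{Z}$, satisfying
\STATE \qquad (L1)\quad $f(x_i+\alpha_ip_i)\le f(x_i)+\sigma\alpha_i\ip{g_i}{p_i}$
\STATE \qquad (L2)\quad $f(x_i+\alpha_ip_i)<\min\{f(x_i+\theta\alpha_ip_i),\,f(x_i+\theta^{-1}\alpha_ip_i)\}$
\STATE $x_{i+1}\gets\mathrm{QR}(x_i+\alpha_ip_i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In an infinite run, each $p_i$ is horizontal, $p_i\ne0$ by (L2), and $\alpha_i>0$. The restart test guarantees that
\begin{align}\label{eq:restart}
-\ip{g_i}{p_i}\ge\min\{\gamma,\|g_i\|^2\}.
\end{align}

\subsection{Convergence analysis}
\begin{thm}\label{thm:main}
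Let $\{x_i\}$ be an infinite run of Algorithm~\ref{alg:cg} on the objective \eqref{eq:objective}, with $\lambda>0$ and any coefficients $\beta_i$. Then
\begin{align}\label{eq:slope}
\lim_{i\to\infty}\ip{g_i}{p_i}/\|p_i\|=0.
\end{align}
Moreover, $\lim_{i\to\infty}\|\nabla^Rf(x_i)\|=0$ if and only if \eqref{eq:B} holds.
\end{thm}

\begin{proof}
Let $u_i=p_i/\|p_i\|$, $r_i=\alpha_i\|p_i\|$, and $c_i=-\ip{g_i}{u_i}=-\ip{\nabla f(x_i)}{u_i}\ge0$. Since $\mathrm{QR}$ preserves $f$, (L1) gives
\begin{align}\label{eq:decrease}
\sigma r_ic_i\le f(x_i)-f(x_{i+1}).
\end{align}
The iterates therefore lie in
\begin{align*}
\mathcal{C}=\{x\in\mathcal{E}: x\text{ is orthogonalized and }f(x)\le f(x_0)\}\subset\mathcal{M}.
\end{align*}
This set is closed in $\mathcal{E}$, as $f$ is continuous. It is bounded, as the non-root factors have orthonormal columns and $\lambda^2\|\tensor{B}_{\troot}\|^2\le f(x)$ by \eqref{eq:norm} and \eqref{eq:extension}. Hence $\mathcal{C}$ is compact.

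Suppose that \eqref{eq:slope} fails. Then, along a subsequence, $c_i\ge c>0$ and $x_i\to x\in\mathcal{C}$. The right side of \eqref{eq:decrease} is summable, so $r_i\to0$ along this subsequence. For large $i$ in it, the segment from $x_i+r_iu_i$ to $x_i+\theta^{-1}r_iu_i$ lies in a ball around $x$ on which $f$ is smooth. By (L2) and the mean value theorem, this segment contains a point $\xi_i$ with $\ip{\nabla f(\xi_i)}{u_i}\ge0$. Both $\xi_i$ and $x_i$ tend to $x$, so
\begin{align*}
c\le c_i\le\ip{\nabla f(\xi_i)-\nabla f(x_i)}{u_i}\to0.
\end{align*}
This contradiction proves \eqref{eq:slope}.

If $g_i\not\to0$, then along a subsequence $\|g_i\|\ge\epsilon>0$ and $x_i$ converges in $\mathcal{C}$, necessarily to a noncritical point. Along it, \eqref{eq:restart} gives $\|p_i\|\ge\min\{\gamma,\epsilon^2\}/c_i\to\infty$, so \eqref{eq:B} fails. If $g_i\to0$, then no subsequence converges to a noncritical point, so \eqref{eq:B} holds.
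\end{proof}

\begin{remark}\label{rem:restart}
For Steepest Descent, $p_i=-g_i$ is bounded on $\mathcal{C}$ and \eqref{eq:B} is automatic. The proof of \eqref{eq:slope} applies to any horizontal descent directions. Thus, if the restart test is changed to $\ip{g_i}{p_i}\ge-\gamma\|p_i\|$, then $c_i\ge\min\{\gamma,\|g_i\|\}$, and $g_i\to0$ for every choice of $\beta_i$. A similar safeguard, based on angles, is used in \cite{V}.
\end{remark}

With the original restart test, the conclusion can fail.

\begin{proposition}\label{prop:example}
Let $\lambda>0$, $\gamma>0$, $0<\sigma\le1/10$, and $\theta=1/2$. There are a completion problem with $d=2$, a point $x_0$, and a first trial step $\alpha_{-1}$ for which Algorithm~\ref{alg:cg} with \eqref{eq:PR} has an infinite run with $m=0$ at every iteration and $\inf_i\|\nabla^Rf(x_i)\|>0$.
\end{proposition}

The proof is given in Appendix~\ref{app:example}.

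\section{Conclusions and discussion}
The convergence of Gramian-regularized HT completion rests on two facts: the orthogonalized sublevel set is closed and bounded, and the line search cannot accept a very short step along a steep direction. The quotient structure is useful for designing the method but is not needed to analyze it. The only obstruction to convergence is the growth of the CG directions, which the restart test of Remark~\ref{rem:restart} removes. Our example of this obstruction is finely tuned, and its steps jump across matrices of lower rank, so we do not suggest that it reflects typical numerical behavior.

\appendix
\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
We follow Powell's idea \cite{P} of letting the iterates approach a cycle on a line while the directions grow geometrically. Here the objective must have the form \eqref{eq:objective}, and the steps must follow the rule of Algorithm~\ref{alg:cg}. We first construct a limiting cycle and then obtain an exact run from the implicit function theorem. In this appendix, $t$ denotes a real variable.

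\subsection{Diagonal matrices}
Take $d=2$, both leaf ranks equal to $k$, $n_1=n_2\ge k$, and $\Omega=\{(j,j):j\le k\}$. Let both leaves consist of the first $k$ columns of the identity, and let the root be $\diag(z)$. Then $f$ equals
\begin{align*}
F(z)=\frac12\|z-b\|^2+\mu\sum_{j=1}^k(z_j^2+z_j^{-2}),\qquad\mu=2\lambda^2.
\end{align*}
A horizontal leaf perturbation vanishes in the first $k$ rows. It leaves the sampled entries unchanged and changes the singular values only to second order. Hence $\nabla^Rf$ vanishes at the leaves, and its root component is $\diag(\nabla F(z))$. From such a point, Algorithm~\ref{alg:cg} reduces to the same iteration for $F$ on $\R^k$, with $P_x$ and $\mathrm{QR}$ replaced by the identity. Note that $\nabla^2F$ is positive definite wherever $F$ is finite.

\subsection{Choice of the data}
Let $t_0=0$, $t_1=4$, $t_2=5$, and $t_{i+2}=-t_i$ for $i\ge1$. Put
\begin{align*}
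W=\{\pm4,\pm5\},\qquad S=W\cup\{0,2,8,\pm\tfrac12,\pm\tfrac92,\pm6,\pm13\}.
\end{align*}
All the points $t_i+\theta^{\pm1}(t_{i+1}-t_i)$ lie in $S\setminus W$. For a line $\ell(t)=\ell(0)+tu$ in $\R^k$, write $V(t)=F(\ell(t))$ and $\bar g(t)=\nabla F(\ell(t))$.

\begin{proposition}\label{prop:data}
There are a constant $Y\in(1,1.04)$ and a sequence of triples $(k,b,\ell)$, with associated numbers $\nu>0$ and $N\to\infty$, such that:
\begin{enumerate}
\item $V$ is finite on $S$, constant on $W$, and strictly larger on $S\setminus W$. Also, $V'=0$ on $W$ and $\bar g(0)=0$.
\item The numbers $\Gamma(t,t')=\ip{\bar g(t)}{\bar g(t')}/\nu$ satisfy, with matching signs,
\begin{align*}
\Gamma(\pm4,\pm4)&=N+o(1),&\Gamma(\pm4,\pm5)&\to3,&\Gamma(4,-4)&=O(1),\\
\Gamma(\pm5,\pm5)&\to1,&\Gamma(\pm4,\mp5)&\to Y,&\Gamma(5,-5)&\to1.
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the convex cone generated by the constants $\pm1$ and the functions $(t-\pi)^{-2}$ with poles $\pi\in\R\setminus S$. Its elements $\chi$ attain all possible values and first derivatives on $S$. Otherwise, some nonzero functional $\sum_{t\in S}(A_t\chi(t)+A_t'\chi'(t))$ would be nonnegative on the cone. Letting $\pi\to t$ from both sides gives $A_t'=0$ and then $A_t\ge0$, while the constants give $\sum A_t=0$, a contradiction.

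Hence, for any finite $\Pi_0\subset\R\setminus S$, there are a finite set $\Pi\supsetneq\Pi_0$ disjoint from $S$ and coefficients $c_\pi>0$ such that
\begin{align*}
V_0(t)=t^2+\sum_{\pi\in\Pi}c_\pi(t-\pi)^{-2}
\end{align*}
has zero derivative on $S$, is constant on $W$, and is larger on $S\setminus W$. To see this, include the poles of $\Pi_0$ and one more with coefficient $1$, and correct by an element of the cone.

Given positive integers $n_\pi$, let $k=\sum n_\pi$, and let $\ell(t)$ have $n_\pi$ coordinates equal to $\Lambda(n_\pi/c_\pi)^{1/2}(t-\pi)$ for each $\pi\in\Pi$. With $\kappa=\frac12+\mu$, choose $\Lambda>0$ so that the numbers $\rho_\pi=\kappa\Lambda^4n_\pi^2/(\mu c_\pi)$ sum to $1$. Choose $b$ so that $\bar g(0)=0$. Then $V-\mu\Lambda^{-2}V_0$ is affine with zero derivative at $0$, so it is constant. This proves the first assertion.

Set $\psi_\pi(t)=(t-\pi)^{-3}+\pi^{-3}$. Computing $\bar g(t)=\nabla F(\ell(t))-\nabla F(\ell(0))$ coordinatewise gives
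\begin{align*}
\ip{\bar g(t)}{\bar g(t')}=\frac{4\kappa\mu}{\Lambda^2}\sum_{\pi\in\Pi}\frac{(\rho_\pi t-c_\pi\psi_\pi(t))(\rho_\pi t'-c_\pi\psi_\pi(t'))}{\rho_\pi}.
\end{align*}
As the $n_\pi$ vary, the vectors $(\rho_\pi)$ are dense in the probability simplex. Given weights $\omega_\pi>0$ on $\Pi_0$, approximate the vector with $\rho_\pi=\eta c_\pi^2/\omega_\pi$ on $\Pi_0$ and equal entries elsewhere, and let $\eta\to0$. Up to a positive factor, the inner products on $W\times W$ then come arbitrarily close to $\sum_{\pi\in\Pi_0}\omega_\pi\psi_\pi(t)\psi_\pi(t')$. Since $\psi_{-\pi}(t)=-\psi_\pi(-t)$, and $\pi^3\psi_\pi\to1$ on $W$ as $\pi\to0$, they also come arbitrarily close to
\begin{align*}
1+\frac{2\big(\psi_\pi(t)\psi_\pi(t')+\psi_\pi(-t)\psi_\pi(-t')\big)}{\psi_\pi(4)\psi_\pi(5)}\qquad\text{for any }\pi\in(3,4).
\end{align*}
Let $N$ be the value of this expression at $t=t'=4$, and let $\pi\uparrow4$. Then $\psi_\pi(4)\to\infty$, while $\psi_\pi$ converges at the other points of $W$. The second assertion follows with $Y=1+2\psi_4(-5)/\psi_4(5)\in(1,1+2/65)$.
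\end{proof}

\subsection{Equations for a run}
Take one of these problems and replace $b$ by $b+e$, with $e\perp u$ to be determined. This changes $V$ only by a constant. We introduce a parameter $\delta$. The unknowns are $e$, a number $\tau_0$, and bounded sequences $\epsilon_i,a_i\in\R$ and $q_i,w_i\in\R^k$, indexed by $i\ge1$. For $i\ge1$, define
\begin{align*}
z_i&=\ell(t_i+\epsilon_ia_i)+\epsilon_iw_i,& g_i&=\nabla F(z_i),& E_i&=-\ip{g_i}{v_i}/\epsilon_i,\\
\tau_i&=t_{i+1}+\epsilon_{i+1}a_{i+1}-t_i-\epsilon_ia_i,& v_i&=u+\epsilon_iq_i,& h_i&=(F(z_i)-V(4))/\epsilon_i.
\end{align*}
By Proposition~\ref{prop:data}(1), the numerators of $E_i$ and $h_i$ vanish when $\epsilon_i=0$, so both quotients extend smoothly to $\epsilon_i=0$. Define also
\begin{align*}
v_0=v_1+\epsilon_1g_1,\quad z_0=z_1-\tau_0v_0,\quad D=\ip{g_1}{g_1+\delta v_0},\quad \beta_i=\frac{\ip{g_i}{g_i-g_{i-1}}}{\|g_{i-1}\|^2}\quad(i\ge2).
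\end{align*}
Consider the following system for $i\ge1$, in which $\beta_1E_0$ stands for $D$:
\begin{align}
&D\epsilon_1=\delta\|v_0\|^2,\qquad\beta_{i+1}\epsilon_{i+1}=\epsilon_i,\label{eq:s1}\\
&\nabla F(z_0)=-\delta v_0,\label{eq:s2}\\
&q_{i+1}=\beta_{i+1}q_i-g_{i+1},\label{eq:s3}\\
&w_{i+1}=\beta_{i+1}(w_i+\tau_iq_i),\label{eq:s4}\\
&\Big(1+\frac{\tau_{i-1}\|v_{i-1}\|^2}{\tau_i\|v_i\|^2}\Big)E_i=\|g_i\|^2+\beta_iE_{i-1}.\label{eq:s5}
\end{align}

Suppose that a solution has $\delta>0$, $\tau_0>0$, and $\tau_i\epsilon_i>0$, $E_i>0$ for all $i\ge1$. Set $\epsilon_0=1/\delta$, $g_0=\nabla F(z_0)$, $E_0=\|g_0\|^2$, $\beta_1=D/E_0$, and
\begin{align*}
p_i=v_i/\epsilon_i,\qquad\alpha_i=\tau_i\epsilon_i\qquad(i\ge0).
\end{align*}
By \eqref{eq:s2}, $p_0=-g_0$ and $\beta_1$ is the coefficient \eqref{eq:PR}. By \eqref{eq:s1}, $\beta_i\epsilon_i=\epsilon_{i-1}$ for all $i\ge1$. The definition of $v_0$ and \eqref{eq:s3} then give $p_i=-g_i+\beta_ip_{i-1}$. The definition of $z_0$ and \eqref{eq:s4} give $z_{i+1}=z_i+\alpha_ip_i$. Finally, $E_i=-\ip{g_i}{p_i}$ and
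$\beta_i\ip{g_i-g_{i-1}}{p_{i-1}}=\|g_i\|^2-E_i+\beta_iE_{i-1}$, so \eqref{eq:s5} becomes
\begin{align*}
\ip{g_i-g_{i-1}}{p_{i-1}}=E_i\,\frac{\alpha_{i-1}\|p_{i-1}\|^2}{\alpha_i\|p_i\|^2}>0.
\end{align*}
This says that $\alpha_i$ is the trial step $\alpha$ of Algorithm~\ref{alg:cg}. With $\alpha_{-1}=\alpha_0$, the solution is therefore a run with $m=0$, provided that (L1) and (L2) hold and no restart occurs for $i\ge1$. For $i\ge1$, condition (L1) reads
\begin{align}\label{eq:armijo}
\Delta_i:=(h_i-h_{i+1}/\beta_{i+1})/\tau_i\ge\sigma E_i.
\end{align}

\subsection{The limiting cycle}
For $\delta=0$, we solve \eqref{eq:s1} and \eqref{eq:s2} by $\epsilon_i=0$, $e=0$, $\tau_0=4$. Then $z_i=\ell(t_i)$, $v_i=u$, and $(\tau_1,\tau_2,\dots)=(1,-9,-1,9,\dots)$. In this subsection we divide $E_i$, $h_i$, and $\Delta_i$ by $\nu$, and $\sim$ refers to $N\to\infty$. The $\beta_i$, $i\ge2$, have period four, with
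\begin{align*}
\beta_i\sim-2/N\quad(i\text{ even}),\qquad\beta_i\sim N\quad(i\text{ odd}).
\end{align*}
Since $\beta_i\beta_{i+1}\to-2$, equations \eqref{eq:s3} and \eqref{eq:s4} have, for large $N$, the periodic solutions
\begin{align*}
q_i=\sum_{j>i}\frac{g_j}{\beta_{i+1}\cdots\beta_j},\qquad w_i=\sum_{j>i}\frac{(t_i-t_j)g_j}{\beta_{i+1}\cdots\beta_j}.
\end{align*}
Here $h_i=\ip{g_i}{w_i}/\nu$. Each block of four terms in this series is $\frac14+o(1)$ times the previous block, so
\begin{align*}
h_1\sim-h_3\sim\frac43\Big(\frac{3N}{2}+\frac{9YN}{4}\Big)=(2+3Y)N,\qquad h_2\sim-h_4\sim\frac43\cdot\frac{10}{-2}=-\frac{20}{3}.
\end{align*}
It follows that $\Delta_i\sim(3Y-\frac43)N$ for odd $i$, and $\Delta_i\to(14-9Y)/27>1/6$ for even $i$.

Up to factors $1+o(1)$ in its finitely many distinct coefficients, \eqref{eq:s5} reads
\begin{align*}
5E_1=2N,\qquad\tfrac89E_i=1-2E_{i-1}/N\quad(i\text{ even}),\qquad10E_i=N(1+E_{i-1})\quad(i\ge3\text{ odd}).
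\end{align*}
Thus $E_2\to9/40$. For even $i$, the affine map from $E_i$ to $E_{i+2}$ tends to $E\mapsto\frac9{40}(4-E)$, which sends $[\frac15,1]$ into its interior. For large $N$, we conclude that $E_i\in[\frac15,1]$ for all even $i$ and $E_i\in[N/10,N/2]$ for all odd $i$. At $\epsilon_i=0$, $E_i$ is an affine function of $a_i$ with slope $-V''(t_i)/\nu\ne0$, so a bounded sequence $a_i$ attains these values.

We now fix one problem with $N$ large enough for all of the above. Its solution at $\delta=0$ satisfies
\begin{align}\label{eq:margin}
\inf_{i\ge1}E_i>0,\qquad\Delta_i\ge E_i/6\quad(i\ge1),\qquad\inf_{i\ge1}\|g_i\|>0.
\end{align}

\subsection{Perturbation to an exact run}
Give the sequences the supremum norm. Near the solution just found, \eqref{eq:s1}--\eqref{eq:s5} is a $C^1$ equation between Banach spaces, because each component applies one of finitely many smooth functions to a bounded number of unknowns. Order the unknowns as $(\epsilon_i)$, $(\tau_0,e)$, $(q_i)$, $(w_i)$, $(a_i)$. Since $\delta=\epsilon_i=0$ at this solution, the derivative in the unknowns is block lower triangular. Each diagonal block has a bounded inverse:
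\begin{itemize}
\item For \eqref{eq:s1}, we have $D>0$ and solve forwards in $i$. The multiplier over two steps is close to $-1/2$.
\item For \eqref{eq:s2}, the block is $(\dot\tau_0,\dot e)\mapsto-\dot\tau_0\nabla^2F(\ell(0))u-\dot e$. It maps $\R\times u^\perp$ bijectively onto $\R^k$, because $\ip{\nabla^2F(\ell(0))u}{u}>0$.
\item For \eqref{eq:s3} and \eqref{eq:s4}, the block is $(\dot q_i)\mapsto(\dot q_{i+1}-\beta_{i+1}\dot q_i)$. Its inverse is given by a series like the one for $q_i$, and nonzero homogeneous solutions are unbounded.
\item For \eqref{eq:s5}, we substitute $\dot E_i=-V''(t_i)\dot a_i$ and solve forwards. The multiplier over two steps is close to $-9/40$.
\end{itemize}
The implicit function theorem now gives a solution for every small $\delta>0$, which tends to the limiting cycle uniformly in $i$ as $\delta\to0$.

For small $\delta$, \eqref{eq:s1} shows that the signs of $\epsilon_1,\epsilon_2,\dots$ repeat $+,-,-,+$, as do those of $\tau_1,\tau_2,\dots$. Hence $\alpha_i>0$. By \eqref{eq:margin} and $\sigma\le1/10$, the $E_i$ and $\|g_i\|$, $i\ge1$, stay bounded away from zero, and \eqref{eq:armijo} holds. Also $g_0=-\delta v_0\neq0$. Condition (L1) holds at $i=0$, because $F(z_0)-F(z_1)\to V(0)-V(4)>0$ while $\alpha_0E_0=O(\delta)$. Condition (L2) holds for all $i$ by Proposition~\ref{prop:data}(1), because $z_{i+1}$ is uniformly close to $\ell(W)$ and the two comparison points are uniformly close to $\ell(S\setminus W)$.

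Finally, no restart occurs for $i\ge1$ if $\gamma\le\inf_{i\ge1}E_i$. For larger $\gamma$, repeat every coordinate of the data and of the iterates $M$ times. This multiplies $F$ and all inner products by $M$ and leaves $\alpha_i$ and $\beta_i$ unchanged, so any sufficiently large $M$ will do. \qed

\end{document}
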